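# A Short Proof of the Vulnerability of Nonlinear Control Systems to Stealthy Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Khazraei and Pajic on nonlinear control systems with nonsingular additive Gaussian process noise. The attacker controls all sensors and knows the model, the state and the input. The theorem says that if the closed loop is incrementally exponentially stable and the plant is incrementally unstable, then the state reaches any prescribed norm under an arbitrarily stealthy attack. We give a short, elementary proof. To the detector, the entire attack looks like a shift of a single Gaussian noise sample, so stealthiness reduces to one integral and needs no stability or Lipschitz assumption. The impact requirement, as originally stated, follows from the Gaussian tails, and an example shows that under the original hypotheses the noise can be its only cause. We also prove a version in which the attack causes the damage. For continuous dynamics, an incrementally unstable plant, and a globally incrementally exponentially stable loop whose state is bounded in probability, a strictly stealthy attack almost surely moves the state arbitrarily far from its attack-free trajectory.

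## I. Introduction

A feedback loop is only as trustworthy as the measurements that close it. An attacker who rewrites these measurements may steer the plant while the intrusion detector sees nothing unusual. It is therefore important to know which systems admit such attacks, and why.

For linear time-invariant (LTI) systems the question is well understood. Attacks that evade residual-based detectors are tied to the unstable modes of the plant [3], [4]. Without noise, an attack is undetectable when it reproduces the output of some other initial state [5]. With noise, stealthiness against all detectors can be measured by the Kullback–Leibler (KL) divergence [6]. Moreover, a sensor that reports a simulation of the plant cannot be exposed by passive monitoring [7, Sec. IV].

For nonlinear plants, stealthy attacks were studied for a structured class in [8], with learned models in [9], and for perception-based control in [10]. General plants, controllers and detectors were treated by Khazraei and Pajic [1, Thm. 2]. Their proof converts stealthiness into a KL bound and expands the divergence by the chain rule. It then estimates two Gaussian terms per time step and sums them using incremental stability. Their extended version [2] follows the same route, and we know of no shorter proof.

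This paper makes two contributions. First, we reprove the theorem of [1] with the same attack, but compare the *noises that generate* the observations instead of the observations themselves. These noises differ in one sample only. The KL criterion, the chain rule, the Lipschitz estimates and the sum over time are then all unnecessary. The argument is a stochastic counterpart of the initial-state viewpoint of [5].

Second, we clarify the role of the two incremental hypotheses. The conclusion stated in [1] needs neither. We use both to prove the stronger goal adopted in [2], a large deviation from the attack-free trajectory. For that result we assume continuity and global incremental stability, and also boundedness in probability to obtain almost sure success. The attack used there is the simulation attack of [7].

Section II recalls the stability notions, Section III describes the model, and Section IV defines successful attacks. Section V contains the proofs, Section VI gives two examples, and Section VII concludes.

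*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb P$ for probability, $\mathbb E$ for expectation, and $c^+=\max\{c,0\}$. All maps are Borel measurable. A random sequence $(z_t)_{t\ge0}$ is *bounded in probability* if $\sup_t\mathbb P(\|z_t\|>R)\to0$ as $R\to\infty$.

## II. Preliminaries

For a system $x_{t+1}=g(x_t,d_t)$, let $x(t,\xi,d)$ be the state at time $t$ with initial state $\xi$ and input sequence $d$. The next two notions are those of [1]; see [11] for background.

**Definition 1.** The system is *incrementally exponentially stable* (IES) in a set $\mathbb X$ if there are $\kappa,\lambda>1$ with
$$\|x(t,\xi_1,d)-x(t,\xi_2,d)\|\le\kappa\|\xi_1-\xi_2\|\lambda^{-t}$$
for all $\xi_1,\xi_2\in\mathbb X$, all $d$ and all $t\ge0$. It is *globally IES* if $\mathbb X$ is the whole state space.

**Definition 2.** The system is *incrementally unstable* (IU) in $\mathbb X$ if for every $\xi_1\in\mathbb X$ and every $d$ there is a $\xi_2$ with $\|x(t,\xi_1,d)-x(t,\xi_2,d)\|\to\infty$.

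## III. System Model

We work in the model of [1].

*1) Plant.* The state $x_t\in\mathbb R^n$ and the output $y_t$ obey
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t. \tag{1}$$
The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are mutually independent, and each is independent of the signals generated before it enters. The matrix $\Sigma_w$ is nonsingular, as in the proof in [1]. We do not need $\Sigma_v$ to be nonsingular or $h$ to be Lipschitz. When the plant is called IU, its input is the pair $(u_t,w_t)$.

*2) Control Unit.* From the received measurement $y^c_t$, the controller computes
$$\chi_t=f_c(\chi_{t-1},y_t^c),\qquad u_t=h_c(\chi_t,y_t^c). \tag{2}$$
Without an attack, $y^c_t=y_t$. With $\mathbf X_t=(x_t,\chi_{t-1})$ and $\mathbf W_t=(w_t,v_t)$, the loop then takes the form
$$\mathbf X_{t+1}=F(\mathbf X_t,\mathbf W_t). \tag{3}$$
The safe set $\mathbf S\subset\mathbb R^n$ is a closed ball about the origin. For (3), "IES in $\mathbf S$" refers to initial states whose plant component lies in $\mathbf S$.

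*3) Attack Model.* Signals of the attacked system carry the superscript $a$. Unmarked signals belong to the attack-free system driven by the same noise. From time $0$ on, the controller receives
$$y_t^{c,a}=h(x_t^a)+v_t+a_t. \tag{4}$$
The two systems agree before time $0$, and $x_0^a=x_0$. The attacker knows the model and observes the plant's states and inputs as they occur.

*4) Intrusion Detector.* Let $Y=(y^c_t,\chi_t)_t$ be the complete record of the control unit, negative times included, and let $Y^a$ be the record under attack. A detector at time $t$ is a $\{0,1\}$-valued function $D$ of the record up to time $t$. Its total error is
$$p_t^e=\mathbb P\big(D(Y^a)=0\big)+\mathbb P\big(D(Y)=1\big).$$

## IV. Formalizing Stealthiness and the Attack Goal

The quantity $1-p_t^e$ is the detection probability minus the false-alarm probability, and it vanishes for a random guess. The following definitions are from [1].

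**Definition 3.** An attack is *$\epsilon$-stealthy* if $1-p^e_t\le\epsilon$ for all detectors and all $t\ge0$. It is *strictly stealthy* if this holds with $\epsilon=0$.

**Definition 4.** The system is *$(\epsilon,\alpha)$-attackable* if there is an $\epsilon$-stealthy attack under which $\|x^a_{t'}\|\ge\alpha$ for some $t'\ge0$.

No probability is attached to the last event in [1]. We require it to have probability one. The time $t'$ must be allowed to depend on the noise, since each $x_t^a$ has an everywhere positive density.

## V. Vulnerability Analysis of Nonlinear Systems

For a fixed offset $s_0\in\mathbb R^n$, the attack of [1] is
$$s_{t+1}=f(x_t^a,u_t^a)-f(x_t^a-s_t,u_t^a),\qquad a_t=h(x_t^a-s_t)-h(x_t^a). \tag{5}$$
The first sentence of the next theorem is [1, Thm. 2].

**Theorem 1.** *In the model of Section III, if the loop (3) is IES in $\mathbf S$ and the plant (1) is IU in $\mathbf S$, then the system is $(\epsilon,\alpha)$-attackable for all $\epsilon,\alpha>0$. More precisely, the attack (5) has the following properties.*

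*(a) It is $\epsilon$-stealthy whenever $\|\Sigma_w^{-1/2}s_0\|\le\sqrt{2\pi}\,\epsilon$.*

*(b) Almost surely, $\sup_{t\ge0}\|x_t^a\|=\infty$.*

*(c) If $x_0$ and $x_0-s_0$ lie in $\mathbf S$, then $\|x_t^a-x_t\|\ge\|s_t\|-\kappa\|s_0\|\lambda^{-t}$ for all $t\ge0$.*

*Parts (a) and (b) hold without the IES and IU hypotheses.*

*Proof.* Put $e_t=x_t^a-s_t$. By (1), (4) and (5),
$$e_0=f(x_{-1},u_{-1})+(w_{-1}-s_0),\qquad e_{t+1}=f(e_t,u_t^a)+w_t,\qquad y_t^{c,a}=h(e_t)+v_t. \tag{6}$$
Together with (2), these are exactly the attack-free equations, with the single sample $w_{-1}$ replaced by $w_{-1}-s_0$.

(a) Let $N$ collect the states, measurements and inputs up to time $-1$, together with $(w_t,v_t)_{t\ge0}$. Then $N$ is independent of $w_{-1}$. Iterating (1) and (2) expresses the record as $Y=G(w_{-1},N)$ for a measurable map $G$. By (6), $Y^a=G(w_{-1}-s_0,N)$ with the same $G$.

Given a detector $D$, set $\psi(z)=\mathbb P\big(D(G(z,N))=1\big)\in[0,1]$. If $\varphi$ is the density of $w_{-1}$, then
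$$1-p_t^e=\mathbb E\,\psi(w_{-1}-s_0)-\mathbb E\,\psi(w_{-1})\le\int\big(\varphi(z+s_0)-\varphi(z)\big)^+dz.$$
Choose linear coordinates in which $w_{-1}$ is standard normal and $s_0=(r,0,\dots,0)$, so that $r=\|\Sigma_w^{-1/2}s_0\|$. For $r>0$ the integrand is positive exactly where $z_1<-r/2$. Hence, with $\Phi$ the standard normal distribution function,
$$1-p_t^e\le\Phi(r/2)-\Phi(-r/2)\le r/\sqrt{2\pi}. \tag{7}$$

(b) Fix $\alpha>0$, and let $\rho>0$ be the probability that the first coordinate of $w_t$ is at least $\alpha$. Condition on all signals generated before $w_t$ enters. With probability $\rho$, the first coordinate of $w_t$ has magnitude at least $\alpha$ and the same sign as that of $f(x_t^a,u_t^a)$, counting zero as positive. In that case $\|x^a_{t+1}\|\ge\alpha$. Therefore
$$\mathbb P\big(\|x_t^a\|<\alpha\text{ for }t=1,\dots,T\big)\le(1-\rho)^T\to0.$$
Taking $\alpha=1,2,\dots$ gives (b). Parts (a) and (b) prove attackability.

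(c) By (6), the pair $(e_t,\chi^a_{t-1})$ solves (3) with the same input as $\mathbf X_t$, and the initial states differ by $(s_0,0)$. IES gives $\|e_t-x_t\|\le\kappa\|s_0\|\lambda^{-t}$. Since $x_t^a-x_t=s_t+(e_t-x_t)$, the claim follows. ∎

The bound (7) is uniform in time because only the first step of the attack carries any evidence. Afterwards the controller interacts with a faithful copy of the plant. The bound in [1] depends on $\kappa$, $\lambda$, $\Sigma_v$ and the Lipschitz constant of $h$, while (7) involves none of them.

**Remark 1.** Part (c) is not needed for attackability. It retains the mechanism described in [1]: whenever $\|s_t\|\to\infty$, the attacked trajectory diverges from the attack-free one. In [1], the divergence of $s_t$ for small $s_0$ is attributed to IU. Definition 2 does not imply this (see Example 2), and we do not claim it. The point $\xi_2$ need not be near $\xi_1$, a requirement added in [2]. Moreover, $\xi_2$ is chosen after the input, whereas $u^a$ depends on $s_0$. The proof of (b) avoids both difficulties.

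Part (b) also holds for $s_0=0$, so Definition 4 does not separate harm done by the attacker from harm done by the noise. The goal $\|x^a_{t'}-x_{t'}\|\ge\alpha$ of [2, Def. 7] does. To reach it, we let the copy of the plant run on its own noise, as in [7]:
$$e_0=x_0,\qquad e_{t+1}=f(e_t,u_t^a)+\tilde w_t,\qquad a_t=h(e_t)-h(x_t^a). \tag{8}$$
The attacker draws the $\tilde w_t\sim\mathcal N(0,\Sigma_w)$ independently of each other and of everything else. The event in the next theorem implies both attack goals at once.

**Theorem 2.** *In the model of Section III, let $f,h,f_c,h_c$ be continuous, let the loop (3) be globally IES, and let the plant be IU in $\mathbf S$. Then the attack (8) is strictly stealthy, and for each $\alpha>0$ the event*
$$\mathcal E=\big\{\|x_t^a\|>\|x_t\|+\alpha\ \text{ for some }t\ge0\big\}$$
*has positive probability. If the attack-free state $(\mathbf X_t)$ is bounded in probability, then $\mathbb P(\mathcal E)=1$.*

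The proof follows a standard pattern for Markov chains, which passes from reachability to recurrence [13]. It uses Lévy's zero–one law [12, Sec. 4.6]: if an event $\mathcal E$ is determined by $Z_0,Z_1,\dots$, then $\mathbb P(\mathcal E\mid Z_0,\dots,Z_t)\to\mathbf 1_{\mathcal E}$ almost surely.

*Proof.* *Stealthiness.* The state $\mathbf X^e_t=(e_t,\chi^a_{t-1})$ solves (3) from $\mathbf X_0$ with noise $(\tilde w_t,v_t)$, and $y^{c,a}_t=h(e_t)+v_t$. Thus $(\mathbf X^e,Y^a)$ has the same law as $(\mathbf X,Y)$, and the attack is strictly stealthy.

*Reachability.* The triple $Z_t=(x_t^a,\mathbf X_t,\mathbf X_t^e)$ is a Markov chain, and $Z_{t+1}$ is a continuous function of $Z_t$ and $(w_t,\tilde w_t,v_t)$. The event $\mathcal E$ says that the chain enters the open set $O=\{\|x^a\|>\|x\|+\alpha\}$. We show that from every starting point some noise sequence leads into $O$.

Set all noises to zero except $w_0$ and $\tilde w_0$. Choose $\tilde w_0$ so that $e_1=0\in\mathbf S$. This fixes the sequences $e$ and $u^a$, neither of which depends on $w_0$. Apply IU with $\xi_1=0$ and the input $(u_t^a,0)_{t\ge1}$, and choose $w_0$ so that $x_1^a=\xi_2$. Then $\|x_t^a-e_t\|\to\infty$.

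Every noise-free solution of (3) is bounded: global IES, applied to the solution and its one-step shift, shows that its increments are summable. So $e_t$ and $x_t$ stay bounded, $\|x_t^a\|\to\infty$, and $O$ is reached in finitely many steps.

Let $q(z)$ be the probability of ever entering $O$ from $z$. By continuity, the finite path just constructed still ends in $O$ if its starting point and its noises are perturbed slightly. These noise perturbations have positive Gaussian probability. Hence $q$ is bounded away from zero near every point, and by compactness on every bounded set. In particular, $\mathbb P(\mathcal E)=\mathbb E\,q(Z_0)>0$.

*Probability one.* The Markov property gives $q(Z_t)\le\mathbb P(\mathcal E\mid Z_0,\dots,Z_t)$. By Lévy's law, almost surely on the complement $\mathcal E^c$ we have $q(Z_t)\to0$, and therefore $\|Z_t\|\to\infty$. On $\mathcal E^c$ we also have $\|x_t^a\|\le\|x_t\|+\alpha$, so $\max\{\|\mathbf X_t\|,\|\mathbf X_t^e\|\}\to\infty$. Since $\mathbf X^e_t$ and $\mathbf X_t$ have the same law, Fatou's lemma yields
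$$\mathbb P(\mathcal E^c)\le2\sup_t\mathbb P(\|\mathbf X_t\|>R)\qquad\text{for every }R.$$
Letting $R\to\infty$ completes the proof. ∎

**Remark 2.** For a globally IES loop, boundedness in probability is automatic when $\mathbb E\|F(0,\mathbf W_0)\|<\infty$. Indeed, comparing the solutions started from the origin at consecutive times gives
$$\|\mathbf X_t\|\le\kappa\lambda^{-t}\|\mathbf X_0\|+\kappa\sum_{k=0}^{t-1}\lambda^{-(t-1-k)}\|F(0,\mathbf W_k)\|,$$
and the mean of the sum is bounded in $t$.

### A. Vulnerability Analysis of LTI Systems

Let $f(x,u)=Ax+Bu$ and $h(x)=Cx$, and let the controller be linear. As noted in [1], the attack (5) becomes $s_t=A^ts_0$ and $a_t=-CA^ts_0$. We recover [1, Cor. 1] with a growth rate.

**Corollary 1.** *If $A$ has an eigenvalue of modulus greater than one and the closed loop is asymptotically stable, then for every $\epsilon>0$ some $\epsilon$-stealthy attack makes $\|x_t^a\|$ grow exponentially, almost surely.*

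*Proof.* Take $s_0\ne0$ in the real invariant subspace of $A$ belonging to the eigenvalues outside the unit circle, small enough for Theorem 1(a). Then $\|s_t\|$ grows exponentially. An asymptotically stable linear loop is globally IES, so the proof of Theorem 1(c) applies to every $x_0$. Finally, $\|\mathbf W_t\|=O(t)$ almost surely by the Borel–Cantelli lemma, and stability then gives $\|x_t\|=O(t)$. ∎

## VI. Examples

The first example shows the attack (5) acting quickly. The second shows what the hypotheses of Theorem 1 cannot deliver.

**Example 1.** Consider the scalar system
$$x_{t+1}=2x_t+\tfrac12\sin x_t+u_t+w_t,\qquad y_t=x_t+v_t,\qquad u_t=-2y_t^c,$$
with $\Sigma_w=0.01$. The closed loop is $x_{t+1}=\frac12\sin x_t+w_t-2v_t$, which at least halves distances. The plant multiplies distances by at least $3/2$. As in Theorem 1(c),
$$|x_t^a-x_t|\ge\big((3/2)^t-2^{-t}\big)|s_0|.$$
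Take $s_0=0.0025$. By (7), no detector ever gains more than $0.01$ over a random guess. Yet the deviation exceeds $1$ from step $15$ on, for every noise realization.

**Example 2.** Let $\mathbf S=[-1,1]$, let $h(x)=x$, let the controller be zero, and let
$$f(x,u)=2\operatorname{sgn}(x)\,(|x|-1)^+ .$$
Trajectories that start in $\mathbf S$ with a common input coincide after one step, so the loop is IES in $\mathbf S$. Also, $|f(x,u)-f(x',u)|\ge2|x-x'|-4$. An initial gap of $5$ therefore grows to at least $4+2^t$ under any common input, so the plant is IU.

Both hypotheses of Theorem 1 hold. However, $f$ ignores $u$, so $x^a_t=x_t$ under every sensor attack. Furthermore, $s_t=0$ for all $t\ge1$ whenever $x_0,x_0-s_0\in\mathbf S$. A state in $\mathbf S$ can leave it only through the noise. Thus the appeal to the noise in Theorem 1(b) cannot be avoided under the stated hypotheses. The example also shows that global IES in Theorem 2 cannot be replaced by IES in $\mathbf S$.

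## VII. Conclusion and Future Work

The attack of Khazraei and Pajic amounts to shifting one Gaussian sample, which gives a short proof of their theorem and a stealthiness bound independent of the controller. For continuous dynamics with an IU plant and a globally IES loop that is bounded in probability, the simulation attack is strictly stealthy and almost surely causes an arbitrarily large deviation. Theorem 2 gives no bound on how long this takes, and such a bound would require a quantitative form of instability. We have also not treated the attacker with imperfect state information studied in [2].
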